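\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Price of Anarchy for Weighted Affine Congestion Games:
Uniform Costs with $n$ Players and Symmetric Sequential Play with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure equilibria of weighted congestion games whose cost functions are affine with non-negative coefficients.
For uniform costs, where the social cost is the sum of the players' latencies, we determine the worst case over all weights for every number $n$ of players.
The price of anarchy is exactly $2^{n-1}$ for simultaneous games with $n\ge3$ and for sequential games with $n\ge 2$.
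For symmetric games it is exactly $n$ in both settings.
We also settle the two-player classes left open by van den Bosse, Uetz and Walter: for symmetric sequential games we give the exact price of anarchy for every pair of positive weights, for uniform as well as proportional costs.
With proportional costs the worst case is $1+1/(\sqrt{9+6\sqrt3}-2)\approx1.4160$.
All lower bounds hold for network routing games, and no proof relies on computer calculations.
\end{abstract}

\section{Introduction}

This paper asks how much efficiency is lost when $n$ selfish players of different weights share resources with affine costs.
For two players, van den Bosse, Uetz and Walter~\cite{BUW} answered this question exactly in all of their settings except symmetric sequential games.
We solve that remaining setting, and we extend their worst-case results for uniform costs to any number of players.
We begin with the model.

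\paragraph{Problem definition.}
Each player $i\in N=\{1,\dots,n\}$ has a weight $w_i>0$ and a set $\mathcal A_i\subseteq 2^R$ of \emph{actions}, where $R$ is a finite set of resources.
The total weight is denoted by $W$.
The game is \emph{symmetric} if all $\mathcal A_i$ coincide; the weights may still differ.
In a \emph{network routing game}, $R$ is the arc set of a digraph and $\mathcal A_i$ consists of all paths from a source $s_i$ to a sink $t_i$.

A resource $r$ whose users have total weight $x$ costs $\alpha_r+\beta_rx$, where $\alpha_r,\beta_r\ge0$.
We write $\alpha(X)=\sum_{r\in X}\alpha_r$, and likewise for other vectors.
The \emph{uniform} and \emph{proportional} costs of player $i$ in a profile $A=(A_1,\dots,A_n)$ are
\[
 C_i^{\mathrm{uni}}(A)=\alpha(A_i)+\sum_{j\in N}w_j\,\beta(A_i\cap A_j)
 \qquad\text{and}\qquad
 C_i^{\mathrm{prop}}(A)=w_i\,C_i^{\mathrm{uni}}(A).
\]
Throughout, $C_i$ stands for $C_i^{\mathrm{uni}}$.
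Multiplying all weights by a constant and dividing all $\beta_r$ by it leaves $C_i$ unchanged, so the weights may be normalized.

\paragraph{Equilibria.}
In a \emph{simultaneous} game, a profile $E$ is a pure Nash equilibrium if $C_i(E)\le C_i(A_i,E_{-i})$ for all $i$ and all $A_i\in\mathcal A_i$.
For affine costs such a profile exists, see~\cite{HK}.
In a \emph{sequential} game the players move once each, in a fixed order, and observe all earlier moves.
A pure strategy profile is \emph{subgame perfect} if, after every history, the player to move minimizes her cost given the strategies of the later players.
Ties may be broken in any way.
The two cost types have the same equilibria.

\paragraph{Price of anarchy.}
The social cost is $C(A)=\sum_iC_i(A)$ for uniform costs and $\sum_iw_iC_i(A)$ for proportional costs.
The price of anarchy of a class of games is the smallest $\rho$ such that, in every game of the class, every equilibrium outcome has social cost at most $\rho$ times the optimum.
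Unless they are specified, the weights and the order of moves range over all possibilities.

\paragraph{Contribution and known results.}
Table~\ref{tab} lists our exact bounds next to the earlier ones.

\begin{table}[ht]
\caption{Earlier lower bounds (lb), earlier upper bounds (ub) and exact values of the price of anarchy, as suprema over all weights. A dash means that we know of no earlier upper bound in terms of $n$ alone. Each exact value holds for congestion games and for network routing games.}
\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|c|c|c|c|c|c|l}
\textbf{Players}&\textbf{Play}&\textbf{Sym}&\textbf{Cost}&\textbf{Old lb}&\textbf{Old ub}&\textbf{Exact}&\textbf{Result}\\\hline
$n\ge3$&sim&no&uni&$\Omega(n)$ \cite{BGGM}&--&$2^{n-1}$&Thm.~\ref{thm:sim}\\
$n\ge3$&sim&yes&uni&$\Omega(n)$ \cite{BGGM}&--&$n$&Thm.~\ref{thm:sym}\\
$n\ge3$&seq&no&uni&$\Omega(\sqrt n)$ \cite{CJKU}&--&$2^{n-1}$&Thm.~\ref{thm:seq}\\
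$n\ge3$&seq&yes&uni&$\Omega(\sqrt n)$ \cite{CJKU}&--&$n$&Thm.~\ref{thm:sym}\\\hline
$2$&seq&yes&uni&$1.4$ \cite{CJKU}&$2$ \cite{BUW}&$2$&Thms.~\ref{thm:sym}, \ref{thm:twouni}\\
$2$&seq&yes&prop&$1.4$ \cite{CJKU}&$1.5$ \cite{BUW}&$\approx1.4160$&Cor.~\ref{cor:twoprop}
\end{tabular}
\end{table}

For unweighted simultaneous games the price of anarchy is $5/2$~\cite{AAE,CK}.
For weighted games with proportional costs it is $(3+\sqrt5)/2$~\cite{AAE}, and three players suffice to attain this~\cite{Bilo}.
Uniform costs behave differently.
For parallel links with linear costs and weights in $[1,\Delta]$, Berenbrink et al.~\cite{BGGM} prove an upper bound of $4\Delta$, and a lower bound of $n/5$ with $\Delta=n^2$.
For unweighted sequential games with two players, the exact value is $3/2$ in general~\cite{JU} and $7/5$ for symmetric network routing games~\cite{CJKU}.

The work closest to ours is~\cite{BUW}, which gives two-player bounds as functions of the weights.
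For uniform costs their suprema are $1+2/\sqrt3$ for simultaneous games, and $2$ for symmetric simultaneous games and for sequential games.
The linear programs used there do not cover symmetric sequential games, and the authors regard a comparable analysis of three players as out of reach.
We do not obtain formulas for all weight vectors with $n\ge3$, but we do find their suprema for uniform costs, for all $n$.
It turns out that simultaneous play with $n=2$ is the only exception to the formula $2^{n-1}$.
For symmetric sequential games with two players we obtain the full dependence on the weights (Theorems~\ref{thm:twouni} and~\ref{thm:twoprop}).
As a by-product, we reduce the bound $4\Delta$ to $O(\sqrt\Delta)$, for arbitrary action sets (Theorem~\ref{thm:ratio}).

Our upper bounds are non-negative combinations of equilibrium inequalities.
This general method is that of smoothness and primal-dual proofs~\cite{Rough,Bilo} and of the linear programs in~\cite{JU,BUW}, which also consider the responses of later players to a deviation to the optimum.
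The main new ingredient is a closed-form choice of multipliers that works for all $n$ and all weights.
Our two-player analysis extends the unweighted one of Correa et al.~\cite{CJKU}; in particular, Figure~\ref{fig} is modelled on their example for the value $7/5$.

\paragraph{Outline.}
Sections~\ref{sec:sim}--\ref{sec:seq} state the results and construct the worst-case instances.
The upper bounds, apart from a short one in Section~\ref{sec:sym}, are proved in Section~\ref{sec:dual}.
Section~\ref{sec:end} concludes.

\section{Results for simultaneous games}\label{sec:sim}

\begin{theorem}\label{thm:sim}
Let $n\ge3$. For simultaneous weighted $n$-player congestion games with uniform costs, the price of anarchy is $2^{n-1}$. The same holds for network routing games.
\end{theorem}

The next bound shows that coming close to $2^{n-1}$ requires weights that differ by a factor exponential in $n$.

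\begin{theorem}\label{thm:ratio}
For simultaneous congestion games with uniform costs, any number of players and weights in $[1,\Delta]$, the price of anarchy is at most $(5\sqrt\Delta+7)/4$.
\end{theorem}

The order $\sqrt\Delta$ is optimal: for every $n>2$ there is a game on two parallel links with weights in $[1,n^2]$ and price of anarchy at least $n/5$ \cite[Lemma~3.2]{BGGM}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sim}]
The construction works for all $n\ge2$.
Let $w_i=\varepsilon^i$ with $0<\varepsilon<1$.
Let $c_1=1$ and $c_i=c_1+\dots+c_{i-1}=2^{i-2}$ for $i\ge2$.
For each $j\in N$ take an arc $r_j=(a_j,b_j)$ with cost function $c_jx/w_j$.
Every player has her own source and sink, and there is an arc $(s_1,t_1)$ of constant cost $1$.
The remaining arcs have cost zero. They are
\begin{itemize}[nosep]
\item $(b_j,a_{j+1})$ for $j<n$,
\item $(s_i,a_i)$ and $(b_i,t_i)$ for all $i$,
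\item $(s_i,a_1)$ and $(b_{i-1},t_i)$ for $i\ge2$.
\end{itemize}
Ignoring arcs of cost zero, player $1$ chooses between $r_1$ and $(s_1,t_1)$.
Player $i\ge2$ chooses among $\{r_i\}$, $\{r_1,\dots,r_{i-1}\}$ and $\{r_1,\dots,r_i\}$.

Let $E_i=\{r_i\}$, so that $C_i(E)=c_i$ and $C(E)=2^{n-1}$. The game has the following property.
\begin{itemize}
\item[($*$)] If every player $j<i$ plays $E_j$, then each action other than $E_i$ costs player $i$ at least $c_i$, whatever the players $j>i$ do.
\end{itemize}
Indeed, for $i\ge2$ such an action contains all $r_j$ with $j<i$, and $r_j$ already carries weight $w_j$.
Hence $E$ is a Nash equilibrium.
If instead player $1$ uses $(s_1,t_1)$ and each $i\ge2$ uses $\{r_1,\dots,r_{i-1}\}$, the social cost is
\[
 1+\sum_{j<n}(n-j)\,c_j\,\frac{w_{j+1}+\dots+w_n}{w_j},
\]
which tends to $1$ as $\varepsilon\to0$.
\end{proof}

\section{Results for symmetric games}\label{sec:sym}

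\begin{theorem}\label{thm:sym}
Let $n\ge2$. For symmetric weighted $n$-player congestion games with uniform costs, the price of anarchy is $n$, for simultaneous and for sequential play. The same holds for network routing games.
\end{theorem}

The simultaneous case with $n=2$ is due to~\cite{BUW}, and our lower bound uses their network with more players.

\begin{proof}
Let $O$ be a social optimum.
Every player can choose any $O_j$, and then pays at most $\alpha(O_j)+W\beta(O_j)$ regardless of the other players' actions.
Averaging with coefficients $w_j/W$ shows that every equilibrium outcome $E$, in either setting, satisfies
\[
 C_i(E)\le\sum_{j\in N}\Big(\frac{w_j}{W}\alpha(O_j)+w_j\beta(O_j)\Big)\le C(O)\qquad\text{for all }i.
\]
Hence $C(E)\le nC(O)$.

For the lower bound take two parallel arcs, one with cost function $x$ and one with constant cost $W$.
The first never costs more than the second.
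Always choosing it is therefore a Nash equilibrium, and subgame perfect for every order, with social cost $nW$.
Comparing with the profile in which only player $j$ uses the second arc gives the lower bound
\begin{equation}\label{eq:links}
 \frac{nW}{W+(n-1)(W-w_j)},
\end{equation}
which tends to $n$ as $w_j/W\to1$.
\end{proof}

\section{Results for sequential games}\label{sec:seq}

\subsection{Uniform costs}

\begin{theorem}\label{thm:seq}
Let $n\ge2$. For sequential weighted $n$-player congestion games with uniform costs, the price of anarchy is $2^{n-1}$. The same holds for network routing games.
\end{theorem}

The case $n=2$ is due to~\cite{BUW}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:seq}]
Take the game of Section~\ref{sec:sim} with the order $1,\dots,n$, and apply backward induction, breaking ties in favour of $E_i$.
We claim that after the history $(E_1,\dots,E_{i-1})$ the outcome is $E$.
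This is trivial for $i=n+1$.
If it holds for $i+1$, then playing $E_i$ costs player $i$ exactly $c_i$, and by ($*$) she has no better action.
So $E$ is a subgame-perfect outcome.
\end{proof}

For two players in a symmetric game we can give the price of anarchy for all weights.

\begin{theorem}\label{thm:twouni}
Let $w_1,w_2>0$ and let player $1$ move first. For symmetric sequential two-player congestion games with these weights and uniform costs, the price of anarchy is
\begin{enumerate}[label=(\alph*)]
\item $1+\dfrac{w_1(w_1+w_2)}{w_1^2+3w_1w_2+w_2^2}$ if $w_2\le w_1$,
\item $1+\dfrac{2w_1w_2}{2w_1^2+2w_1w_2+w_2^2}$ if $w_1\le w_2\le\sqrt2\,w_1$,
\item $1+\dfrac{w_2}{2w_1+w_2}$ if $w_2\ge\sqrt2\,w_1$.
\end{enumerate}
In each case it is attained by a network routing game.
\end{theorem}

In all two-player proofs we write $u=w_1$ and $v=w_2$, so that $W=u+v$.

\begin{figure}[ht]
\centering
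\begin{tikzpicture}[nd/.style={draw,thick,circle,inner sep=0mm,minimum size=5mm},ar/.style={->,thick}]
\node[nd] (s) at (0,0) {$s$};
\node[nd] (a) at (1.6,1.5) {$a$};
\node[nd] (b) at (4.4,1.5) {$b$};
\node[nd] (c) at (3,0) {$c$};
\node[nd] (t) at (6,0) {$t$};
\draw[ar] (s) to node[above left] {$\lambda x$} (a);
\draw[ar] (a) to node[above] {$\delta x$} (b);
\draw[ar] (a) to node[left] {$0$} (c);
\draw[ar] (b) to node[right] {$0$} (c);
\draw[ar] (b) to node[above right] {$0$} (t);
\draw[ar] (s) to node[below] {$g(x)$} (c);
\draw[ar] (c) to node[below] {$\delta x$} (t);
\draw[ar] (s) to[bend right=40] node[below] {$W^2$} (t);
\node[anchor=west] at (7,0.3) {\begin{tabular}{l|c|c|c}
 &$\lambda$&$\delta$&$g(x)$\\\hline
Game I&$u$&$v$&$uW$\\
Game II ($u\le v$)&$v$&$u$&$Wx$
\end{tabular}};
\end{tikzpicture}
\caption{Two symmetric network routing games with source $s$ and sink $t$. Each arc is labelled with its cost as a function of its load $x$.}
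\label{fig}
\end{figure}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:twouni}]
We analyze both games of Figure~\ref{fig}, since Game~II is needed for proportional costs.
Both satisfy $\lambda+\delta=W$, $\lambda\ge u$, $g(u)=uW$ and $g(v)=\lambda W$.
There are five $s$-$t$ paths.
With $K=\lambda W+\delta v<W^2$, the uniform costs of player $2$ are as follows, where rows are choices of player $1$.
\[
\begin{array}{c|ccccc}
 & sabt & sact & sabct & sct & st\\\hline
sabt & W^2 & K & W^2+\delta v & K & W^2\\
sact & K & W^2 & W^2+\delta v & W^2 & W^2\\
sabct & W^2 & W^2 & W^2+\delta W & W^2 & W^2
\end{array}
\]
Thus player $2$ may answer these three paths with $sact$, $sabt$ and $st$, respectively.
Fix any best responses to the other two.
Player $1$ then pays $uW+\delta u$ on $sabct$.
She pays $\lambda W+\delta u$ on $sabt$ and on $sact$, at least $g(u)+\delta u$ on $sct$, and $\lambda W+\delta W$ on $st$.
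None of these is smaller, so $(sabct,st)$ is a subgame-perfect outcome.
The pairs $(C_1,C_2)$ for this outcome and for two other profiles are
\begin{equation}\label{eq:profiles}
\begin{aligned}
(sabct,st)&:\ \big(u(W+\delta),\,W^2\big),\\
(sct,sabt)&:\ \big(u(W+\delta),\,vW\big),\\
(sabt,sct)&:\ \big(uW,\,K\big).
\end{aligned}
\end{equation}
In Game~I the three social costs are $2u^2+4uv+v^2$, $u^2+3uv+v^2$ and $2u^2+2uv+v^2$.
Dividing the first by the second gives (a), and dividing it by the third gives (b).
Case (c) is~\eqref{eq:links} with $n=j=2$.
\end{proof}

\subsection{Proportional costs}

\begin{theorem}\label{thm:twoprop}
Let $w_1,w_2>0$ and let player $1$ move first. For symmetric sequential two-player congestion games with these weights and proportional costs, the price of anarchy is
\[
 1+\frac{w_1w_2(w_1+w_2)}{(w_1+w_2)(w_1^2+w_2^2)+w_1^2\min(w_1,w_2)}.
\]
It is attained by one of the network routing games in Figure~\ref{fig}.
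\end{theorem}

Maximizing over the weights gives a closed form.

\begin{corollary}\label{cor:twoprop}
For symmetric sequential weighted two-player congestion games, or network routing games, with proportional costs, the price of anarchy is
\[
 1+\frac1{\sqrt{9+6\sqrt3}-2}\approx1.4160 .
\]
With player $1$ moving first, it is attained exactly for $w_1/w_2=\frac12\big(\sqrt{3+2\sqrt3}-1\big)\approx0.7712$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:twoprop}]
Let $x=w_1/w_2$ and $p=x^2+x$, and write the value in Theorem~\ref{thm:twoprop} as $1+1/f(x)$.
For $x\ge1$ we have $f(x)=x+1+1/p$, which is increasing because $(2x+1)/p^2\le3/4$.
For $x\le1$ we have $f(x)=2x-1+\frac1x+\frac1{x+1}$.
This function is strictly convex, with derivative $2-(2p+1)/p^2$.
Its minimum is therefore at $p=(1+\sqrt3)/2$, that is, at $2x+1=\sqrt{3+2\sqrt3}$.
There $f(x)=(2x+1)(1+1/p)-2=\sqrt{9+6\sqrt3}-2$.
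\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:twoprop}]
Use Game~I if $u\ge v$ and Game~II otherwise, so that $\delta=\min(u,v)$.
By~\eqref{eq:profiles}, the profile $(sct,sabt)$ has proportional social cost $W(u^2+v^2)+u^2\delta$.
The subgame-perfect outcome costs $uvW$ more.
\end{proof}

\section{Duality based proofs}\label{sec:dual}

In this section $E$ is an equilibrium outcome, $O$ is an arbitrary profile, and $o_i=C_i(O)$.

\subsection{The multipliers}

For the proofs of Theorems~\ref{thm:sim} and~\ref{thm:seq}, number the players so that $w_1\ge\dots\ge w_n$.
This numbering need not agree with the order of moves. Put
\begin{equation}\label{eq:y}
 W_i=\sum_{j\ge i}w_j,\qquad y_i=2^{n-i}\frac{w_i}{W_i},\qquad
 \gamma_{ij}=\frac{w_j-w_i}{w_j+w_i}\quad(j<i),
\end{equation}
and $W_{n+1}=0$. Then $y_i\le2^{n-i}$, $0\le\gamma_{ij}<1$, and
\begin{equation}\label{eq:gamma}
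 (1-\gamma_{ij})\,w_j=\frac{2w_iw_j}{w_i+w_j}\le2w_i.
\end{equation}

\begin{lemma}\label{lem:mult}
Let $1\le k\le n+1$, and let $\omega>0$ satisfy $\omega\ge w_i$ for all $i\ge k$. Then
\[
 1+\sum_{i\ge k}y_i\,\frac{\omega-w_i}{\omega+w_i}\le2^{n-k+1}\frac{\omega}{\omega+W_k}.
\]
In particular,
\begin{equation}\label{eq:rec}
 0\le\sum_{i>j}y_i\gamma_{ij}\le y_j-1\qquad\text{for all }j\in N.
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $k$. For $k=n+1$ both sides equal $1$.
For $k\le n$ put $x=w_k/\omega\le1$ and $X=W_k/\omega\ge x$.
By induction, the left-hand side is at most $2^{n-k}$ times
\[
 \frac xX\cdot\frac{1-x}{1+x}+\frac1{1+X-x}\le\frac{1-x}{1+X}+\frac{1+x}{1+X}=\frac2{1+X}.
\]
Here we used $\frac x{1+x}\le\frac X{1+X}$ and $(1+x)(1+X-x)\ge1+X$.
For~\eqref{eq:rec}, take $k=j+1$ and $\omega=w_j$.
\end{proof}

\subsection{Simultaneous games}

We first record the standard reduction to a single resource, for arbitrary multipliers.

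\begin{lemma}\label{lem:dual}
Let $y_1,\dots,y_n$ be any numbers in $[1,\rho]$, and let $z_i=y_i-1$. Suppose that
\[
 F(S,T)\coloneqq\sum_{i\in T}y_i\,w(S\cup\{i\})-z(S)\,w(S)\le\rho\,|T|\,w(T)
\]
for all $S,T\subseteq N$ with $T\neq\emptyset$. Then $C(E)\le\rho\,C(O)$ for every Nash equilibrium $E$.
\end{lemma}

\begin{proof}
The Nash inequalities give $C(E)\le\sum_iy_iC_i(O_i,E_{-i})-\sum_iz_iC_i(E)$.
Let a resource $r$ be used by the players $S$ in $E$ and by the players $T$ in $O$.
It contributes $\alpha_r(y(T)-z(S))+\beta_rF(S,T)$ to the right-hand side, and $\alpha_r|T|+\beta_r|T|w(T)$ to $C(O)$.
The claim follows since $y(T)\le\rho|T|$ and $F(S,\emptyset)\le0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sim}]
We apply Lemma~\ref{lem:dual} with $\rho=2^{n-1}$ and the multipliers~\eqref{eq:y}, which are at least $1$ by~\eqref{eq:rec}.
Let $S_i=\{j\in S:j<i\}$, so that $w(S\cup\{i\})\le W_i+w(S_i)$. By~\eqref{eq:rec},
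\[
 z(S)\,w(S)\ge\sum_{j\in S}z_jw_j\ge\sum_{i\in T}y_i\sum_{j\in S_i}\gamma_{ij}w_j .
\]
Together with~\eqref{eq:gamma} this gives
\[
 F(S,T)\le\sum_{i\in T}y_i\Big(W_i+\sum_{j\in S_i}(1-\gamma_{ij})w_j\Big)\le\sum_{i\in T}(2i-1)\,2^{n-i}w_i .
\]
Since $2i-1\le2^i$, the last sum is at most $2\rho\,w(T)$, which settles $|T|\ge2$.
It also settles $T=\{i\}$ for $i=1$ and for $i\ge4$, where $2i-1\le2^{i-1}$.

It remains to treat $T=\{i\}$ with $i\in\{2,3\}$. Here we use
\[
 F(S,\{i\})\le2^{n-i}w_i+\big(y_i-z(S_i)\big)\,w(S_i),
\]
and we may assume $S_i\ne\emptyset$.

\medskip\noindent\textbf{Case $i=2$:}
Since $W_2\ge w_2$,
\[
 \frac{y_1}{y_2}=\frac{2w_1}{w_2}\cdot\frac{W_2}{w_1+W_2}\ge\frac{2w_1}{w_1+w_2}=1+\gamma_{21}.
\]
As $y_2\ge1$, it follows that $y_2-z_1=1-(y_1-y_2)\le1-\gamma_{21}$.
By~\eqref{eq:gamma}, $F(S,\{2\})\le(2^{n-2}+2)w_2\le\rho w_2$.
This is the only step that needs $n\ge3$.

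\medskip\noindent\textbf{Case $i=3$:}
By~\eqref{eq:rec}, $y_3-z(S_3)\le y_3(1-\sum_{j\in S_3}\gamma_{3j})$.
We claim that $(1-\sum_{j\in S_3}\gamma_{3j})\,w(S_3)\le2w_3$.
For $|S_3|=1$ this is~\eqref{eq:gamma}. For $S_3=\{1,2\}$ it follows from
\[
 (1-\gamma_{31})(w_1+w_2)=2w_3+\frac{2w_3(w_2-w_3)}{w_1+w_3}\le2w_3+(w_2-w_3)\le 2w_3+\gamma_{32}(w_1+w_2).
\]
Hence $F(S,\{3\})\le(2^{n-3}+2y_3)w_3\le3\cdot2^{n-3}w_3\le\rho w_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $d=\sqrt\Delta$ and $\rho=(5d+7)/4$.
For this proof only, apply Lemma~\ref{lem:dual} with $y_i=1+w_i/d\le1+d\le\rho$.
Put $\xi=w(T)/(d|T|)\in[1/d,d]$, so that $y(T)=|T|(1+\xi)$.
Maximizing a quadratic function of $w(S)$ gives
\begin{align*}
 F(S,T)&\le y(T)w(S)-\frac{w(S)^2}d+(1+d)w(T)\\
 &\le\frac{d\,y(T)^2}4+(1+d)w(T)\le\Big(\frac{(1+\xi)^2}{4\xi}+1+d\Big)|T|\,w(T).
\end{align*}
Finally, $(1+\xi)^2/\xi=\xi+2+1/\xi\le d+3$.
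\end{proof}

\subsection{Sequential games}

When a player deviates, the later players may change their actions, so Lemma~\ref{lem:dual} does not apply.
We therefore bound each player's cost over a whole family of subgames.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:seq}]
Fix an order of moves and a subgame-perfect equilibrium with outcome $E$.
Let $P_i$ be the set of players who move before $i$.
For $D\subseteq N$, let $A^D$ be the outcome when each $j\in D$ plays $O_j$ and all other players follow their equilibrium strategies. Define
\[
 U_i=\max_{D\subseteq P_i}C_i\big(A^{D\cup\{i\}}\big).
\]
Subgame perfection gives
\begin{equation}\label{eq:spe}
 C_i(A^D)\le C_i\big(A^{D\cup\{i\}}\big)\le U_i\qquad\text{for all }D\subseteq P_i .
\end{equation}
As $E=A^\emptyset$, it suffices to show $\sum_iU_i\le2^{n-1}\sum_io_i$.

We have $w_j\beta(A^D_j)\le U_j$ for every $j$ and \emph{every} $D\subseteq N$.
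For $j\in D$ this holds because $w_j\beta(O_j)\le U_j$.
For $j\notin D$, player $j$ takes the same action in $A^D$ as in $A^{D\cap P_j}$, and~\eqref{eq:spe} applies to the latter profile.

Choose $D_i\subseteq P_i$ attaining the maximum in $U_i$.
Let $B^i=A^{D_i\cup\{i\}}$, and let $m_{ij}=w_j\beta(O_i\cap B^i_j)$ for $j\ne i$.
Since $o_i\ge\alpha(O_i)+w_i\beta(O_i)$,
\begin{equation}\label{eq:m}
 U_i\le o_i+\sum_{j\ne i}m_{ij},\qquad m_{ij}\le U_j,\qquad m_{ij}\le\frac{w_j}{w_i}\,o_i .
\end{equation}
Using the last bound for all $j>i$, we obtain for the multipliers~\eqref{eq:y}
\begin{equation}\label{eq:yU}
 y_iU_i\le2^{n-i}o_i+y_i\sum_{j<i}m_{ij}.
\end{equation}

\medskip\noindent\textbf{Reduction to the two heaviest players.}
Let $i\ge3$ and $\theta_i=(2w_1-w_i)/(2w_1+w_i)$, so that $(1-\theta_i)w_1\le w_i$.
Convex combinations of the two bounds on $m_{ij}$ in~\eqref{eq:m}, together with~\eqref{eq:gamma}, give
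\[
 m_{i1}\le\theta_iU_1+o_i\qquad\text{and}\qquad m_{ij}\le\gamma_{ij}U_j+2o_i\quad(2\le j<i).
\]
Insert these in~\eqref{eq:yU}.
The coefficient of $o_i$ is then at most $(2i-2)2^{n-i}\le2^{n-1}$, so
\[
 y_iU_i\le2^{n-1}o_i+y_i\theta_iU_1+\sum_{2\le j<i}y_i\gamma_{ij}U_j .
\]
Sum over $i\ge3$, add~\eqref{eq:yU} for $i=2$, apply~\eqref{eq:rec} for all $j\ge2$, and add $U_1$ to both sides. The result is
\begin{equation}\label{eq:sum}
 \sum_{i\in N}U_i\le2^{n-1}\sum_{i\ge3}o_i+2^{n-2}o_2+y_2m_{21}+\Big(1+\sum_{i\ge3}y_i\theta_i\Big)U_1 .
\end{equation}
Normalize $w_1=1$ and put $x=w_2\le1$, $V=W_3$, $X=x+V$ and $h=2/(2+V)$.
Then $y_2=2^{n-2}x/X$.
By Lemma~\ref{lem:mult} with $k=3$ and $\omega=2$, the coefficient of $U_1$ on the right of~\eqref{eq:sum} is at most $2^{n-2}h$.
It therefore remains to prove
\begin{equation}\label{eq:top}
 hU_1+\frac xX\,m_{21}\le2o_1+o_2 .
\end{equation}
We will use
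\begin{equation}\label{eq:h}
 h(1+X)+h(1-x)=2\qquad\text{and}\qquad\frac x{1+x}\le\frac X{1+X}.
\end{equation}

\medskip\noindent\textbf{Case $2\in P_1$:}
Here $D_2\cup\{2\}\subseteq P_1$, so~\eqref{eq:spe} applies to player $1$ and the profile $B^2$.
In this profile, each resource of $O_2\cap B^2_1$ has load at least $1+x$. With~\eqref{eq:m} we get
\[
 (1+x)\,m_{21}\le C_1(B^2)\le U_1\le(1+X)\,o_1 .
\]
By~\eqref{eq:h} this implies $\frac xXm_{21}\le o_1$. Also $xm_{21}\le o_2$ by~\eqref{eq:m}. Hence
\[
 \frac xX\,m_{21}=(1-X)\frac xX\,m_{21}+x\,m_{21}\le\max(1-X,0)\,o_1+o_2\le h(1-x)\,o_1+o_2,
\]
where the last step uses $h(1-x)=1-x-V\frac{1-x}{2+V}\ge1-X$.
Adding $hU_1\le h(1+X)o_1$ and using~\eqref{eq:h} proves~\eqref{eq:top}.

\medskip\noindent\textbf{Case $1\in P_2$:}
Now $D_1\cup\{1\}\subseteq P_2$, so~\eqref{eq:spe} applies to player $2$ and the profile $B^1$. Thus
\[
 (1+x)\,\beta(O_1\cap B^1_2)\le C_2(B^1)\le C_2\big(A^{D_1\cup\{1,2\}}\big)
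 \le\alpha(O_2)+\beta(O_1\cap O_2)+X\beta(O_2)\le\frac Xx\,o_2 .
\]
This says $m_{12}\le Xo_2/(1+x)$.
From~\eqref{eq:m} we also have $m_{12}\le xo_1$ and $U_1\le(1+V)o_1+m_{12}$. Put
\[
 \eta=\frac{x}{X(1+X)}\qquad\text{and}\qquad\mu=\frac{1+x}{1+X}.
\]
Since $t\mapsto t/(t+V)$ is non-decreasing, $x/X\le\mu\le h$.
Combining $m_{21}\le U_1$ and $m_{21}\le o_2/x$ with coefficients $\frac1{1+X}$ and $\frac X{1+X}$ gives $\frac xXm_{21}\le\eta U_1+\frac{o_2}{1+X}$. Therefore
\begin{align*}
 hU_1+\frac xX\,m_{21}
 &\le(h+\eta)(1+V)\,o_1+(h+\eta-\mu)\,m_{12}+\mu\,m_{12}+\frac{o_2}{1+X}\\
 &\le(h+\eta)(1+V)\,o_1+(h+\eta-\mu)\,x\,o_1+\frac{Xo_2}{1+X}+\frac{o_2}{1+X}\\
 &=\Big(h(1+X)+\frac xX(1-\mu X)\Big)o_1+o_2 .
\end{align*}
By~\eqref{eq:h}, $\mu X\ge x$, so $\frac xX(1-\mu X)\le\frac xX(1-x)\le h(1-x)$.
The coefficient of $o_1$ is thus at most $2$, which proves~\eqref{eq:top}.
\end{proof}

\subsection{Symmetric sequential games with two players}

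We return to the convention that player $1$, of weight $u$, moves before player $2$, of weight $v$.
The obstacle noted in~\cite{BUW} is that every response of player $2$ is a further action of player $1$, which calls for a further response.
We avoid this regress by summarizing the common action set $\mathcal A$ in the single number
\[
 m=\min_{X\in\mathcal A}\Big(\frac{\alpha(X)}W+\beta(X)\Big).
\]
Let $\ell_i=C_i(E)$.
Let $P=uo_1+vo_2$ and $Q=o_1+o_2$ be the proportional and uniform social costs of $O$.

\begin{lemma}\label{lem:two}
We have $\ell_1,\ell_2\le Wm$, $um\le o_1$ and $vm\le o_2$. Moreover,
\begin{align}
 u\ell_1+v^2m&\le P,\label{eq:A}\\
 2\ell_2-\ell_1&\le\tfrac vu\,o_1+o_2&&\text{if }u\le v,\label{eq:B}\\
 W\ell_2-v\ell_1&\le P&&\text{if }u\ge v.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
An action $X$ never costs a player more than $\alpha(X)+W\beta(X)$, so $\ell_i\le Wm$.
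Also $\alpha(X)+w_i\beta(X)\ge w_im$ for every action $X$, so $o_i\ge w_im$.

Let $A$ be the equilibrium response of player $2$ to $O_1$, and let $t=\beta(A\cap O_1)$.
Player $1$ could play $O_1$, and player $2$ could answer it with $O_2$. Hence
\[
 \ell_1\le o_1+vt\qquad\text{and}\qquad vm+ut\le\alpha(A)+v\beta(A)+ut\le o_2 .
\]
Adding $u$ times the first inequality to $v$ times the second gives~\eqref{eq:A}.

Player $2$ could answer $E_1$ with $O_1$ or with $O_2$, so $\ell_2\le\alpha(O_j)+v\beta(O_j)+u\beta(E_1\cap O_j)$ for $j=1,2$. Furthermore,
\[
 u\beta(E_1\cap O_1)+u\beta(E_1\cap O_2)\le u\beta(E_1)+u\beta(O_1\cap O_2)\le\ell_1+u\beta(O_1\cap O_2).
\]
Summing, we obtain
\[
 2\ell_2-\ell_1\le\alpha(O_1)+v\beta(O_1)+o_2 .
\]
As $o_1\ge\alpha(O_1)+u\beta(O_1)$, this implies~\eqref{eq:B} for $u\le v$.
For $u\ge v$, multiply it by $v$ and add $u-v$ times the inequality $\ell_2\le\alpha(O_1)+W\beta(O_1)$.
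This gives $W\ell_2-v\ell_1\le u\alpha(O_1)+u^2\beta(O_1)+vo_2\le P$.
\end{proof}

Put $k=\ell_2/W$. Since $k\le m$, the lemma yields $uk\le o_1$, $vk\le o_2$ and
\begin{equation}\label{eq:Ak}
 u\ell_1+v^2k\le P.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:twouni}]
We treat the three ranges in turn.

\medskip\noindent\textbf{Case (a):}
Add $u-v$ times the inequality $vk\le o_2$ to each of~\eqref{eq:Ak} and~\eqref{eq:C}.
Since $P+(u-v)o_2=uQ$, we get
\[
 \ell_1+vk\le Q\qquad\text{and}\qquad(u^2+3uv)k-v\ell_1\le uQ .
\]
Eliminating $\ell_1$ gives $(u^2+3uv+v^2)k\le WQ$.
The claim follows from $\ell_1+\ell_2=\ell_1+vk+uk\le Q+uk$.

\medskip\noindent\textbf{Case (b):}
Let $M=2u^2+2uv+v^2$.
Add~\eqref{eq:Ak}, \eqref{eq:B} and $k\le o_1/u$ with the non-negative multipliers $2(2u+v)$, $2u^2-v^2$ and $M(v-u)$.
The resulting coefficients are
\begin{align*}
 \ell_1&:\quad 2u(2u+v)-(2u^2-v^2)=M,\\
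 k&:\quad 2v^2(2u+v)+2W(2u^2-v^2)+M(v-u)=MW,\\
 o_1&:\quad 2u(2u+v)+(2u^2-v^2)v/u+M(v-u)/u=M+2uv,\\
 o_2&:\quad 2v(2u+v)+2u^2-v^2=M+2uv.
\end{align*}
Hence $M(\ell_1+\ell_2)\le(M+2uv)Q$.

\medskip\noindent\textbf{Case (c):}
Adding $v-u$ times $um\le o_1$ to~\eqref{eq:A} gives $u\ell_1+(v^2+uv-u^2)m\le vQ$.
Add this inequality, $\ell_1\le Wm$ and $\ell_2\le Wm$ with the non-negative multipliers $2W$, $v^2-2u^2$ and $v(2u+v)$.
The terms in $m$ cancel, leaving $v(2u+v)(\ell_1+\ell_2)\le2vWQ$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:twoprop}]
By~\eqref{eq:Ak}, the proportional social cost of $E$ satisfies $u\ell_1+v\ell_2\le P+uvk$.
So it suffices to show
\begin{equation}\label{eq:k}
 \big(W(u^2+v^2)+u^2\min(u,v)\big)\,k\le WP .
\end{equation}
If $u\ge v$, add $v$ times~\eqref{eq:Ak} to $u$ times~\eqref{eq:C}.
This gives $(uW^2+v^3)k\le WP$, which is~\eqref{eq:k}.
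If $u\le v$, add~\eqref{eq:Ak}, \eqref{eq:B} and $vk\le o_2$ with the multipliers $u$, $u^2$ and $v^2-u^2$. This gives
\[
 (2u^3+u^2v+uv^2+v^3)\,k\le uP+uv\,o_1+v^2o_2=WP,
\]
which is again~\eqref{eq:k}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For uniform costs and $n\ge3$, the worst case over all weights is the same for simultaneous and sequential play, whereas symmetry lowers it from $2^{n-1}$ to $n$.
For fixed weights, sequential play can even be worse.
In symmetric games with uniform costs and $(w_1,w_2)=(4,1)$, Theorem~\ref{thm:twouni} gives $49/29\approx1.690$, while the simultaneous value from \cite[Theorem~5(c)]{BUW} is $42/25=1.68$.
So the advantage of sequential play observed in~\cite{BUW} does not carry over to all symmetric games.

Our exact results for $n\ge3$ are suprema over the weights and concern uniform costs only.
We leave open a formula for each triple of weights, the best constant in Theorem~\ref{thm:ratio}, and the exact value for symmetric games with proportional costs and a fixed number $n\ge3$ of players.

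\end{document}
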